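# The Evacuation Path Problem Is Quasi-NP-Hard to Approximate Within Ω(log log n / log log log n), Even in Two-Way Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*—In the evacuation path problem, each source of a dynamic network must send its whole supply along one path to a common sink, and the time of the last arrival is to be minimized. The best published lower bound on the approximation ratio known to us is 3/2. In this paper, we prove that for some constant $\gamma>0$, no polynomial time algorithm achieves ratio $\gamma\log\log n/\log\log\log n$ on networks with $n$ vertices unless $\mathrm{NP}\subseteq\mathrm{DTIME}(n^{O(\log n)})$. This holds even if the roads are two-way, all capacities and transit times are one, and all sources have the same supply. For the same networks, no constant ratio is possible unless $\mathrm P=\mathrm{NP}$. We also obtain a trade-off for routing to one sink in undirected graphs. Even if any fixed congestion $\kappa$ is allowed, the length of the longest path is hard to approximate within $(\log n)^{1/\kappa-\varepsilon}$ for every fixed $\varepsilon>0$, unless NP has quasi-polynomial time algorithms.**

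***Index Terms*—Dynamic network flow, Evacuation problem, Unsplittable flow, Hardness of approximation**

## I. INTRODUCTION

After the Tohoku earthquake of March 2011, many coastal communities had less than an hour to reach high ground. A plan for such an event has to be fast, and it has to be simple enough to announce in advance. The standard model is the *dynamic network flow* of Ford and Fulkerson [9], in which every road has a capacity per unit time and a transit time. Hoppe and Tardos [11] showed that a fastest evacuation can be computed in polynomial time. However, their solution may divide the residents of one building among many routes.

For this reason, Kamiyama, Katoh and Takizawa [12] introduced the *evacuation path problem*, in which all people who start at the same vertex follow the same path. With one source, this is the polynomially solvable quickest path problem [4]. They proved that the general problem is NP-hard and turned to approximation. Their greedy algorithm performed well on small grids, but they showed that its worst-case ratio is $\Omega(n)$.

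Golin, Khodabande and Qin [10] studied the problem under the name *single-sink unsplittable quickest flow*. They proved that ratio $3/2-\varepsilon$ is NP-hard to achieve in both directed and undirected networks. To the best of our knowledge, no larger lower bound has been published. Their logarithmic lower bound concerns confluent flows, in which paths that meet may never separate again.

There are reasons to hope for a constant ratio. Up to a constant factor, the evacuation time is the congestion of the chosen paths plus their maximum length. The length alone is minimized by shortest paths. For the congestion alone, Dinitz, Garg and Goemans [7] round any single-sink flow with an additive error of one supply. Super-constant lower bounds for congestion minimization are known [1], [5], [6], but they rely on sending different paths to different destinations.

In this paper, we prove a lower bound of $\Omega(\log\log n/\log\log\log n)$ on the approximation ratio, assuming $\mathrm{NP}\not\subseteq\mathrm{DTIME}(n^{O(\log n)})$. It holds for two-way networks with unit capacities, unit transit times and equal supplies. For comparison, randomized rounding [14] of a length-bounded fractional flow gives ratio $O(\log n/\log\log n)$ on these networks.

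Our reduction recursively lays short routes inside long ones. This nesting goes back to the integrality gap of Leighton, Rao and Srinivasan [13] and the reductions of Chuzhoy and Naor [6]. With one sink and one deadline, two further difficulties arise.

- i. A path may leave by an exit intended for another path. We put another test behind every such exit, so that a path which keeps evading the tests becomes long.
- ii. The place where a path finally takes a test is unknown, and it can move sideways during the test. Preparing for every combination of places would raise the size of the network to a power after every evasion. We show that a nearly linear number of combinations suffices (Lemma 4).

The rest of this paper is organized as follows. Section II gives definitions. Section III describes the reduction, and Section IV analyzes it. Section V derives the lower bounds. Section VI concludes the paper.

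## II. PRELIMINARIES

We write $[r]=\{1,\dots,r\}$. Logarithms are to base two, and all paths are simple.

### A. Routing

Suppose that a graph has a set of *sources* and a sink $s$. A *routing* consists of one path from each source to $s$. The *load* of an edge is the number of these paths which use it. The *congestion* of the routing is the maximum load.

### B. Dynamic network

A dynamic network $\mathcal N=(D=(V,A),c,\tau,b,s)$ consists of a directed graph $D$, capacities $c\colon A\to\mathbb R_+$, transit times $\tau\colon A\to\mathbb Z_+$, supplies $b\colon V\to\mathbb R_+$ and a sink $s$. The sources are the vertices with positive supply, and $n=|V|$. At each time step $\theta=0,1,\dots$, at most $c(e)$ units may enter an arc $e$. They reach its head at time $\theta+\tau(e)$. Waiting at vertices is allowed.

The *evacuation path problem* $\mathrm{EPP}(\mathcal N)$ asks for a routing, together with a dynamic flow which sends the supply of each source along its path, such that the time of the last arrival at $s$ is minimum [12].

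We call $\mathcal N$ a *uniform two-way network* if it satisfies the following conditions.

- $D$ arises from an undirected graph by replacing each edge with two opposite arcs and omitting the arcs leaving $s$.
- Every arc has capacity one and transit time one.
- All sources have the same supply.

Our proofs apply without change if opposite arcs share one unit of capacity.

### C. Label cover

We reduce from the following problem.

| LABEL COVER | |
|---|---|
| Instance | A bipartite graph $(X\cup Y,F)$, integers $k,k'$, and a map $\pi_{xy}\colon[k]\to[k']$ for each $xy\in F$. |
| Value | The maximum, over $\sigma\colon X\to[k]$ and $\sigma'\colon Y\to[k']$, of the fraction of edges $xy$ with $\pi_{xy}(\sigma(x))=\sigma'(y)$. |

The PCP theorem [2], [3] and the parallel repetition theorem [15] give the following fact. It is the only outside result that our proofs use.

**Fact 1** Given a 3SAT formula $\varphi$ and an integer $q\ge2$, one can construct in time $|\varphi|^{O(\log q)}$ an instance of LABEL COVER whose value is one if $\varphi$ is satisfiable, and at most $q^{-4}$ otherwise.

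We fix this instance. A map $\sigma\colon X\to[k]$ is a *labeling*, and a pair $(x,a)\in X\times[k]$ is a *literal*. The literal is *true* under $\sigma$ if $\sigma(x)=a$. Literals $(x,a)$ and $(x',a')$ *conflict* if $x$ and $x'$ have a common neighbor $y$ with $\pi_{xy}(a)\ne\pi_{x'y}(a')$. Here $x=x'$ is allowed.

The next lemma is a standard argument of the kind used for Feige's multi-prover system [8].

**Lemma 1** (a) If $\varphi$ is satisfiable, there is a labeling under which true literals never conflict.

(b) If $\varphi$ is unsatisfiable, then for any labelings $\sigma_1,\dots,\sigma_r$ with $r\le q^2$, there are $x_1,\dots,x_r\in X$ such that the literals $(x_i,\sigma_i(x_i))$ conflict pairwise.

*Proof:* For (a), take $\sigma$ from a solution of value one.

For (b), choose $y\in Y$ with probability proportional to its degree, and choose neighbors $x_1,\dots,x_r$ of $y$ uniformly and independently. For $i\ne j$, consider the probability that
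$$\pi_{x_iy}(\sigma_i(x_i))=\pi_{x_jy}(\sigma_j(x_j)).$$
It equals the expected fraction of satisfied edges when $X$ is labeled by $\sigma_i$ and each vertex of $Y$ takes the projection of the $\sigma_j$-label of a random neighbor. Hence it is at most $q^{-4}$. There are fewer than $q^4$ pairs $\{i,j\}$, so for some choice all $r$ projections are distinct. ■

## III. CONSTRUCTION OF THE NETWORK

In this section and the next, we prove the following theorem.

**Theorem 1** Given a 3SAT formula $\varphi$ and integers $q,L\ge2$, one can construct in time $(L|\varphi|)^{O(q^6L^{q-1})}$ a connected undirected graph with sources and a sink, and a positive integer $W$, with the following properties.

(a) If $\varphi$ is satisfiable, there is a routing of congestion one in which every path has at most $(2q+1)W$ edges.

(b) If $\varphi$ is unsatisfiable, every routing has congestion at least $q$ or contains a path with at least $LW$ edges.

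### A. Gadgets

A *gadget* is an undirected graph with edge lengths, a set of sources, a set of vertices called *outlets*, and a set of vertex-disjoint paths called *tracks*. The edges of tracks have length zero. All other edges have positive length and are called *links*. The *terminals* are the outlets and the ends of the tracks. A *routing of a gadget* consists of one path from each source to a terminal.

We construct gadgets $G_1,\dots,G_q$. When $\varphi$ is unsatisfiable, every short routing of $G_j$ will put load $j$ on some track. The gadget $G_j$ contains many copies of $G_{j-1}$, and some additional path will be forced to run over *all* tracks of one copy. When $\varphi$ is satisfiable, the additional paths will run over at most *one* track of each copy, and the copy can do without that track.

The number of tracks of $G_j$ is
$$w_j=1+j(q-1)\le q^2.$$

The order in which a path visits the tracks is given by a *schedule*. For a set $I$ with $|I|\ge q$, the schedule $S(I)$ is a sequence of $q$-element subsets of $I$. If $|I|=q$, its only term is $I$. Otherwise, it is the concatenation of $S(I-\{t\})$ over all $t\in I$. Let $C_j$ be the number of terms of $S([w_j])$. Then $C_j\le w_j!\le q^{2q^2}$.

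We set $\lambda_1=1$, and for $j\ge2$ we set
$$R_j=\frac{L}{\lambda_{j-1}},\qquad \lambda_j=\frac1{R_jC_j(2|X|+2)}.\tag{1}$$
The numbers $R_j$, $1/\lambda_j$ and $\lambda_{j-1}/\lambda_j$ are integers. Every link of $G_j$ will have length in $\{\lambda_1,\dots,\lambda_j\}$, and hence at least $\lambda_j$. Finally, let
$$K=\bigl(4Lq^{2q^2}|X|k\bigr)^{2q}.$$
For $2\le j\le q$ we have
$$R_jC_j\le1/\lambda_j\le\sqrt K,\qquad 6qC_j|X|k\le\sqrt K.\tag{2}$$

The gadget $G_1$ has $q$ tracks of three edges each, one source and one outlet. The source is joined to the second vertex of every track, and the outlet is joined to the third vertex of every track. These links have length one.

From here on, we fix $j\ge2$ and construct $G_j$ from $G_{j-1}$.

### B. Gates and floors

All links in this subsection have length $\lambda_j$.

For each $x\in X$, take a path $v_1v_2\cdots v_{2k}$ of edges of length zero. We call these edges *cells*. The cell $v_iv_{i+1}$ carries the literal $(x,\lceil i/2\rceil)$. Add a link $v_1v_i$ for each odd $i>1$, and a link $v_iv_{2k}$ for each even $i<2k$.

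A *gate* is obtained by putting these $|X|$ graphs in series, identifying the last vertex of each with the first vertex of the next. It has two properties.

- (G1) For every labeling $\sigma$, there is a path between the ends of the gate which uses at most $2|X|$ links, and only cells whose literals are true under $\sigma$.
- (G2) For every path between the ends of the gate, there is a labeling $\sigma$ such that the path uses a cell with literal $(x,\sigma(x))$ for each $x\in X$.

For (G1), use the cell $v_{2\sigma(x)-1}v_{2\sigma(x)}$ for each $x$. Property (G2) holds because links preserve the parity of the index, so a path from $v_1$ to $v_{2k}$ must use a cell.

A *floor with $N$ lanes* is the following graph (see Figure 1). It has vertices $z(i,p)$ for $0\le i\le R_jC_j$ and $p\in[N]$. For fixed $i$, these vertices form *layer* $i$. The part between layers $i-1$ and $i$ is *column* $i$. The columns are divided into $R_j$ *stages* of $C_j$ consecutive columns. In each stage, the terms of $S([w_j])$ are assigned to the columns in order.

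For each $t$ in the set assigned to column $i$, this column contains a *strip of index $t$*. The strip has vertices $u_1,\dots,u_{2N}$, with a gate between each two consecutive ones. For every $p\in[N]$, there is a link from $u_{2p-1}$ to $z(i-1,p)$ and a link from $u_{2p}$ to $z(i,p)$. *Lane* $p$ consists of all vertices $z(i,p)$ and the vertices $u_{2p-1},u_{2p}$ of all strips. Notice that the cells of a strip form a path from $u_1$ to $u_{2N}$.

```
layer i-1    z(i-1,1)          z(i-1,2)
             |                 |
strip        u1 ===== u2 ===== u3 ===== u4
                      |                 |
layer i               z(i,1)            z(i,2)
```
Fig. 1. One of the $q$ strips of column $i$, for $N=2$. Double lines are gates.

### C. Sites

For $p\in[N]$, let $\rho(p)$ be the largest power of two which divides $p$, and define
$$\Lambda(p)=\{p'\in[N]\colon |p'-p|<\rho(p')\}.$$
Two numbers with $\rho=2^h$ differ by at least $2^{h+1}$. Thus $\Lambda(p)$ contains at most one of them for each $h$, and
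$$|\Lambda(p)|\le1+\log N.\tag{3}$$

A gate is *near* $p$ if one of its ends lies in a lane belonging to $\Lambda(p)$. A *site* of a stage is a set of $w_{j-1}$ cells of this stage which satisfies the following conditions.

- (S1) The cells lie in strips of distinct indices.
- (S2) Their literals conflict pairwise.
- (S3) For some $p\in[N]$, all of them lie in gates near $p$.

### D. Recursive step

The gadget $G_j$ consists of floors arranged in a rooted tree. It is constructed as follows.

1. Create the root floor, of depth zero, with $K^{L+2}$ lanes. The vertices of its layer $0$ are the *new sources*.
2. Do the following for each stage of each floor of depth less than $L$. For every site of the stage, create a copy of $G_{j-1}$, and assign its tracks bijectively to the cells of the site. If there is at least one site, create a *child floor* of this stage, with one lane for each outlet of these copies. Join each outlet to the vertex $z(0,p)$ of its lane by a link of length one, called a *stair*.
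3. Replace each cell by a path which runs through all tracks assigned to it, one after another. The tracks are joined to one another and to the ends of the cell by new edges of length zero. We still call the resulting path a cell.
4. For each $t\in[w_j]$, take the paths formed by the cells of the strips of index $t$, over all floors. Concatenate them in any order, with a new edge between consecutive paths and a new pendant edge at each end. These new edges have length zero and are called *joints*. The resulting path is track $t$ of $G_j$.

The sources of $G_j$ are the new sources and the sources of all copies. The outlets of $G_j$ are the vertices in the last layers of all floors.

We regard each copy as a part of its stage. A copy is attached to the rest of $G_j$ only at its own terminals. By (S1), its tracks lie on distinct tracks of $G_j$. By induction, $G_j$ is connected.

**Lemma 2** Step 4 creates at most $K^{L+1}$ joints, and $G_j$ has at most $K^{7q^2L^{j-1}}$ vertices.

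*Proof:* By (2), there are at most $2R_j^L\le K^L$ floors, each with $qR_jC_j\le K/2$ strips. The number of joints is the number of strips plus $w_j$. This proves the first claim.

Let $e_1=1$ and $e_j=L(e_{j-1}+3q^2)$. Then $e_j\le7q^2L^{j-1}\le\sqrt K/2$. We prove by induction that $G_j$ has at most $K^{e_j}$ vertices. This is clear for $j=1$. For $j\ge2$, put $\beta=K^{2q^2+e_{j-1}}$.

Consider a floor with $N\le K^{e_j}$ lanes. Then $1+\log N\le K$. In one stage, at most $3qC_j$ gates have an end in a given lane, and each gate has at most $2|X|k$ cells. By (2), (3) and (S3), the number of sites of the stage is at most
$$N\bigl(6qC_j|X|k\,(1+\log N)\bigr)^{q^2}\le NK^{2q^2}.$$
Hence the copies in this stage have at most $N\beta$ vertices in total, and the child floor has at most $N\beta$ lanes. By induction on $d$, a floor of depth $d\le L$ has at most $K^{L+2}\beta^d\le K^{e_j}$ lanes.

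Without its copies, a floor with $N$ lanes has at most $KN$ vertices. Floors of depth $L$ have no copies. Thus every floor, including its copies, has at most $2K^{L+3}\beta^L$ vertices. Summing over the floors and adding the ends of the tracks gives at most $K^{2L+4}\beta^L\le K^{e_j}$ vertices. ■

## IV. ANALYSIS OF THE CONSTRUCTION

### A. Satisfiable case

**Lemma 3** Suppose that $\varphi$ is satisfiable. Let $j\in[q]$, and let $Z$ be any set of at most $q-j$ tracks of $G_j$. Then $G_j$ has a routing whose paths are edge-disjoint, end at distinct outlets, have length at most $2j$, and use no edge of a track in $Z$.

*Proof:* We use induction on $j$. In $G_1$, some track is not in $Z$, and the source reaches the outlet through its middle edge.

Let $j\ge2$, and let $\sigma$ be the labeling of Lemma 1(a). We first define a *lane route* for every lane $p$ of every floor. In each column $i$, choose a strip whose track is not in $Z$. This is possible since the column has strips of $q$ distinct indices. Go from $z(i-1,p)$ to $u_{2p-1}$, cross the gate to $u_{2p}$ as in (G1), and go on to $z(i,p)$.

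The lane route leads from $z(0,p)$ to an outlet of $G_j$. It has at most $R_jC_j(2|X|+2)$ links, so its length is at most one by (1). Different lane routes are edge-disjoint and end at distinct outlets. They avoid $Z$, and they use only cells with true literals.

Next we consider a copy of $G_{j-1}$. Let $Z'$ consist of its tracks which lie on a track in $Z$ or in a cell with a true literal. There are at most $|Z|$ tracks of the first kind by (S1), and at most one of the second kind by (S2). Hence $|Z'|\le q-(j-1)$, and we route the copy by the induction hypothesis for $Z'$. These paths avoid $Z$ and share no edge with any lane route.

Finally, each new source takes its lane route in the root floor. Each path which ends at an outlet of a copy is extended by the stair at this outlet and by the corresponding lane route in the child floor. No stair or lane route is used twice. Every path has length at most $2(j-1)+2=2j$. ■

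### B. Crossing a stage

In this subsection, we consider a floor as defined in Section III-B, without copies. A path *crosses* a block of consecutive columns if it stays in the block and leads from its first layer to its last layer.

Such a path contains a subpath crossing any given smaller block. Indeed, every layer separates the columns before it from those after it. So we can end the subpath at the first visit to the last layer of the smaller block, and start it at the latest preceding visit to its first layer.

A gate is attached to the rest of the floor only at its two ends. Hence a crossing path which uses an edge of a gate passes through the gate from one end to the other.

**Lemma 4** Suppose that a path $Q$ crosses a block of columns whose assigned sets form the schedule $S(I)$. Then there is a lane $p$ visited by $Q$ such that $Q$ passes through $|I|-q+1$ gates which are near $p$ and lie in strips of distinct indices from $I$.

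*Proof:* We regard each gate as a single edge. Every remaining link has both ends in the same lane, and the ends of a gate lie in equal or consecutive lanes. Thus the set $J$ of lanes visited by $Q$ is an interval of integers.

Choose $p^*\in J$ with the largest value of $\rho$. The numbers $p^*\pm\rho(p^*)$ are multiples of $2\rho(p^*)$, so they are not in $J$. Since $J$ is an interval,
$$p^*\in\Lambda(p)\quad\text{for every }p\in J.\tag{4}$$

We claim that $Q$ passes through a gate $g$ with an end in lane $p^*$. If $|J|\ge2$, then $Q$ enters or leaves this lane, which is possible only through a gate. If $J=\{p^*\}$, any gate on $Q$ will do. There is such a gate, because different layers are not connected by the remaining links alone. Let $t\in I$ be the index of the strip containing $g$.

We now use induction on $|I|$. If $|I|=q$, take $p=p^*$ and the gate $g$. Otherwise, $Q$ contains a subpath crossing the block with schedule $S(I-\{t\})$. The induction hypothesis gives a lane $p\in J$ and $|I|-q$ gates near $p$, in strips of distinct indices from $I-\{t\}$. By (4), the gate $g$ is also near $p$, and we add it to them. ■

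### C. Unsatisfiable case

**Lemma 5** Suppose that $\varphi$ is unsatisfiable, and let $j\in[q]$. In every routing of $G_j$ whose paths have length less than $L$, some edge of a track has load at least $j$.

*Proof:* We use induction on $j$. In $G_1$, every path from the source to a terminal uses an edge of a track.

Let $j\ge2$. If some joint created in Step 4 has load at least $j$, we are done. Otherwise, by Lemma 2, at most $(q-1)K^{L+1}<K^{L+2}$ paths use these joints. Hence the path $Q$ of some new source uses none of them. We will find a copy of $G_{j-1}$ all of whose tracks are contained in $Q$.

The ends of the tracks of $G_j$ are incident only to joints. Thus $Q$ ends at an outlet, that is, in the last layer of some floor $H$. After the joints are deleted, the only edges between different floors are stairs, which join a floor to its children. Since stairs have length one, the depth of $H$ is less than $L$. Therefore Step 2 was applied to $H$.

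Let $H^+$ consist of $H$, its descendants and the stairs among them. The maximal final part of $Q$ which stays in $H^+$ starts in layer $0$ of $H$. For $r\in[R_j]$, let $H_r$ consist of stage $r$ of $H$, its child floor, all descendants of this child, and the stairs among them. The graph $H^+$ is the union of $H_1,\dots,H_{R_j}$. Two of these graphs meet only if they are consecutive, and then they meet in one layer of $H$. Hence $Q$ contains $R_j$ edge-disjoint subpaths, the $r$-th of which lies in $H_r$ and leads from the first layer of stage $r$ to its last layer.

The length of $Q$ is less than $L=R_j\lambda_{j-1}$. So one of these subpaths, say $Q'$, has length less than $\lambda_{j-1}\le1$. It uses no stair and no link of a copy. Consequently, $Q'$ traverses in full every cell of which it uses an edge, and it crosses its stage in the sense of Section IV-B.

We apply Lemma 4 to $Q'$ with $I=[w_j]$. It gives a lane $p$ and $w_j-q+1=w_{j-1}$ gates near $p$, in strips of distinct indices, through which $Q'$ passes. By (G2), each of these passages yields a labeling. By Lemma 1(b), we can choose in each of these gates one cell traversed by $Q'$ so that the literals of the chosen cells conflict pairwise. These cells satisfy (S1)–(S3), and hence they form a site. Let $G'$ be the copy of $G_{j-1}$ created for this site. All tracks of $G'$ are contained in $Q$.

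The terminals of $G_j$ lie outside $G'$. Thus every path which starts at a source of $G'$ reaches a terminal of $G'$ before leaving $G'$. Cutting these paths at the first such terminal, we obtain a routing of $G'$ with lengths less than $L$. By the induction hypothesis, at least $j-1$ of its paths share an edge of a track of $G'$. The path $Q$ also uses this edge, and its source is not in $G'$. Hence this edge, which lies on a track of $G_j$, has load at least $j$. ■

### D. Proof of Theorem 1

Let $M$ be the number of vertices of $G_q$, and let $W=M/\lambda_q$. Add a sink $s$, and join it to every outlet of $G_q$ by an edge of length zero. Replace each link of length $\lambda$ by a path of $\lambda W$ edges. This number is a positive integer by (1). A path of length $\ell$ from a source to $s$ becomes a path with at least $\ell W$ edges and at most $\ell W+M\le(\ell+1)W$ edges.

Part (a) follows from Lemma 3 with $j=q$ and $Z=\emptyset$. For (b), consider a routing in which all paths have fewer than $LW$ edges. Deleting their last edges gives a routing of $G_q$ with lengths less than $L$. By Lemma 5, its congestion is at least $q$.

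By Lemma 2, the construction takes time polynomial in $K^{7q^2L^{q-1}}$ and the size of the LABEL COVER instance. Since $|X|k\le|\varphi|^{O(\log q)}$, we have $K\le(L|\varphi|)^{O(q^4)}$. The time bound follows. ■

## V. INAPPROXIMABILITY OF THE EVACUATION PATH PROBLEM

### A. Evacuation time

**Theorem 2** The following statements hold for $\mathrm{EPP}(\mathcal N)$, even if $\mathcal N$ is restricted to uniform two-way networks.

(a) There is a constant $\gamma>0$ such that no polynomial time algorithm has approximation ratio $\gamma\log\log n/\log\log\log n$ for all large $n$, unless $\mathrm{NP}\subseteq\mathrm{DTIME}(n^{O(\log n)})$.

(b) No polynomial time algorithm has a constant approximation ratio, unless $\mathrm P=\mathrm{NP}$.

*Proof:* We apply Theorem 1 with $L=q^2$. Let $\mathcal N$ be the uniform two-way network on the resulting graph in which every source has supply $qW$.

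Suppose that $\varphi$ is satisfiable, and take the routing of Theorem 1(a). Each source sends one unit at each of the time steps $0,\dots,qW-1$, and no unit waits on the way. This is feasible because the paths are edge-disjoint. The evacuation time is at most
$$qW-1+(2q+1)W<4qW.$$

Suppose that $\varphi$ is unsatisfiable, and consider any solution. If some path has at least $q^2W$ arcs, the evacuation time is at least $q^2W$. Otherwise, by Theorem 1(b), some edge is used by at least $q$ paths. At least $q/2$ of them use it in the same direction, so at least $q^2W/2$ units pass through one arc of capacity one and transit time one. In both cases, the evacuation time is at least $q^2W/2$.

Hence an algorithm with ratio at most $q/8$ on $\mathcal N$ decides whether $\varphi$ is satisfiable. The construction time, and thus $n$, is at most
$$|\varphi|^{2^{O(q\log q)}}.\tag{5}$$
For every constant $q$, this is polynomial in $|\varphi|$, which proves (b).

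For (a), let $q=\lfloor\delta\log\log|\varphi|/\log\log\log|\varphi|\rfloor$. If the constant $\delta>0$ is small enough and $|\varphi|$ is large, then (5) is at most $|\varphi|^{\log|\varphi|}$. Thus $\log\log n\le2\log\log|\varphi|$. Also, $n\ge K$ tends to infinity with $|\varphi|$. It follows that $q/8\ge\gamma\log\log n/\log\log\log n$ for a suitable constant $\gamma>0$. A polynomial time algorithm with this ratio would therefore decide 3SAT in time $|\varphi|^{O(\log|\varphi|)}$. ■

### B. Trade-off between congestion and length

Theorem 1 also bounds the detours which an efficient planner must accept when the permitted congestion is fixed.

**Theorem 3** Fix an integer $\kappa\ge1$ and a real $\varepsilon$ with $0<\varepsilon<1/\kappa$. Unless $\mathrm{NP}\subseteq\mathrm{DTIME}(n^{\mathrm{polylog}\,n})$, no polynomial time algorithm can distinguish the following two cases, given an undirected graph with $n$ vertices, sources, a sink and an integer $h$.

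- There is a routing of congestion one in which every path has at most $h$ edges.
- Every routing of congestion at most $\kappa$ contains a path with more than $(\log n)^{1/\kappa-\varepsilon}h$ edges.

*Proof:* Choose a constant $a$ so large that $(\kappa+1/a)(1/\kappa-\varepsilon)<1$. Apply Theorem 1 with $q=\kappa+1$ and $L=\lceil(\log|\varphi|)^a\rceil$, and let $h=(2q+1)W$. The construction takes quasi-polynomial time, and
$$\log n=O(L^\kappa\log|\varphi|)=O(L^{\kappa+1/a}).$$
Hence $(\log n)^{1/\kappa-\varepsilon}h<LW$ for large $|\varphi|$. The two cases now follow from parts (a) and (b) of Theorem 1. ■

## VI. CONCLUSION AND FUTURE WORK

In this paper, we showed that the evacuation path problem is hard to approximate within $\Omega(\log\log n/\log\log\log n)$, assuming $\mathrm{NP}\not\subseteq\mathrm{DTIME}(n^{O(\log n)})$. The reduction needs no one-way roads and no differences among capacities or supplies. Requiring each group of evacuees to share one route is enough to cause this hardness.

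Two questions are left by our proof. First, the networks that we construct are not planar, so the results do not cover the grid networks of [12]. Second, the reduction has polynomial size only for constant ratios. It would be interesting to know whether the bound of Theorem 2(a) already follows from $\mathrm P\ne\mathrm{NP}$.
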